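# The exact convergence rate of the inexact Bregman proximal point method and its one-sweep version for unbalanced optimal transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Wang, Liu and Cui introduced IBPUOT, an inexact Bregman proximal point method for unbalanced optimal transport, and proved that its objective error is $O(1/N)$. We prove that the same method, with the same polynomially decaying tolerances, has error $O(1/N^2)$ on every instance. For every convergent run with a fixed number of inner scaling sweeps, we compute the limit of $N^2$ times the error. The limit vanishes exactly under strict complementarity, and convergence is then linear. We also remove the need for tolerances. One sweep per step converges whenever the proximal parameter is at least the column penalty. For all other parameters it converges under a safeguard that acts only finitely often, so the exact rate is attained with $N+O(1)$ sweeps in total. An example shows that one sweep can cycle without the safeguard.

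## 1 Introduction

Optimal transport compares two distributions of equal mass. Unbalanced optimal transport (UOT) replaces the marginal constraints by penalties, so that arbitrary positive measures can be compared. We study the discrete problem
$$
f^*=\min_{P\ge0}f(P),\qquad f(P)=\langle C,P\rangle+\lambda_1\mathrm{KL}(P\mathbf 1_m\mid a)+\lambda_2\mathrm{KL}(P^T\mathbf 1_n\mid b),\tag{1.1}
$$
where $C\in\mathbb R_+^{n\times m}$, the vectors $a,b$ are positive, and $\lambda_1,\lambda_2>0$.

The Scaling algorithm [2, 3] solves an entropic regularization of (1.1). To remove the resulting bias, Chen, Wang, Liu and Cui [1] placed it inside a proximal point method, following work on balanced transport [4, 5]. Their method, IBPUOT, fixes $\beta>0$ and approximately minimizes $f+\beta\,\mathrm{KL}(\cdot\mid P^k)$ by repeating the *sweep*
$$
u=\Big(\frac a{Gv}\Big)^{\frac{\lambda_1}{\lambda_1+\beta}},\qquad v=\Big(\frac b{G^Tu}\Big)^{\frac{\lambda_2}{\lambda_2+\beta}},\qquad G=P^k\odot e^{-C/\beta}.\tag{1.2}
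$$
It then sets $P^{k+1}=\mathrm{Diag}(u)\,G\,\mathrm{Diag}(v)$ and keeps $v$ for the next step. Their analysis assumes
$$
0\in\partial_{\nu_k}f(P^{k+1})+\beta\log(P^{k+1}/P^k),\tag{1.3}
$$
where $\partial_\nu$ is the $\nu$-subdifferential. For $\nu_k=O(k^{-2-\epsilon})$, Theorem 3.2 of [1] gives $f(P^N)-f^*=O(1/N)$. Their accelerated version has the same guaranteed order, because the entropy has triangle scaling exponent one. Their experiments use one sweep per step and do not enforce (1.3). So what is the true rate of IBPUOT, and does one sweep attain it?

Faster rates are known in related settings. Azizian et al. [6] relate the rates of Bregman methods to the boundary geometry and prove linear convergence along sharp directions. Keith et al. [7] derive rates from a growth condition for the obstacle problem. Linear rates hold for exact proximal steps on transport linear programs [8], and for Bregman gradient methods under restricted relative strong convexity with a solution interior to the kernel's domain [9]. Nenna et al. [10] study the regularization path of UOT. Closest in method is Wang's sharp $O(1/k)$ rate for Sinkhorn's algorithm on asymptotically scalable matrices [11]. It rests on a block decomposition from [12], which we also use.

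For balanced transport, the one-sweep method coincides with Bregman Douglas–Rachford splitting [13, 14]. Ma and Lemley proved that it converges in special cases and can cycle in general; see [15].

Our contributions are the following.

- Under (1.3) with $\nu_k=O(k^{-2-\epsilon})$, we prove an explicit last-iterate bound of order $1/N^2$. No uniqueness or nondegeneracy is assumed (Theorem 3.4).
- For convergent runs with a fixed number of sweeps, we prove
$$
\lim_{N\to\infty}N^2\big(f(P^N)-f^*\big)=\frac{\beta^2}2\Big(\frac1{\lambda_1}+\frac1{\lambda_2}\Big)\Gamma,\tag{1.4}
$$
where $\Gamma$ is the value of a quadratic program that depends only on (1.1). For almost every cost, $\Gamma=0$ and convergence is linear (Theorem 3.7).
- One sweep per step attains (1.4) if $\beta\ge\lambda_2$ (Theorem 4.1). For every $\beta>0$, a safeguarded version attains it and uses one sweep per step after an explicit index (Theorem 4.4).

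The constant in the $1/N^2$ bound depends on the instance, and Section 5 shows that it must.

Section 2 fixes notation. Section 3 determines the rate, Section 4 treats the one-sweep method, and Section 5 gives examples.

## 2 Notation and preliminaries

Products, quotients, logarithms and exponentials of arrays of equal size are entrywise. We write $r(P)=P\mathbf 1_m$, $c(P)=P^T\mathbf 1_n$ and $(x\oplus y)_{ij}=x_i+y_j$. For $X\ge0$, $|X|$ is the sum of its entries and $X(E)$ is the sum over an index set $E$. Put
$$
D(X,Y)=\mathrm{KL}(X\mid Y)=\langle X,\log(X/Y)\rangle-|X|+|Y|,
$$
and let $D_r(X,Y)=D(r(X),r(Y))$ and $D_c(X,Y)=D(c(X),c(Y))$. The log-sum inequality gives $D_r,D_c\le D$.

Let $\psi(z)=e^z-1-z$. Then $D(X,Y)=\langle X,\psi(\log(Y/X))\rangle$ for positive arrays, and $\psi(z)\le z^2$ on $[-1,1]$. We use
$$
D(X,Z)=D(X,Y)+D(Y,Z)+\langle X-Y,\log(Y/Z)\rangle,\tag{2.1}
$$
$$
\|X-Y\|_1\le D(X,Y)+2\sqrt{|Y|\,D(X,Y)}.\tag{2.2}
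$$
The second follows from $\|\sqrt X-\sqrt Y\|_2^2\le D(X,Y)$ and Cauchy–Schwarz. Throughout,
$$
s=\frac{\lambda_1}\beta,\quad t=\frac{\lambda_2}\beta,\quad\alpha_1=\frac s{1+s},\quad\alpha_2=\frac t{1+t},\quad\kappa=\frac1s+\frac1t.
$$

The function $f$ is coercive, and its penalties are strictly convex in the marginals. Hence its set of minimizers $\Omega$ is nonempty and compact, and all minimizers have the same marginals $r^*,c^*$. These are positive because $z\log z$ has slope $-\infty$ at zero. Let $M=|r^*|=|c^*|$, and let $S=\nabla f/\beta$, evaluated anywhere on $\Omega$. Optimality gives $S\ge0$ and $\langle S,R\rangle=0$ for $R\in\Omega$. Expanding $f$ at a minimizer gives
$$
F(P):=\frac{f(P)-f^*}\beta=\langle S,P\rangle+sD(r(P),r^*)+tD(c(P),c^*).\tag{2.3}
$$
Thus $\Omega$ consists of the plans with marginals $r^*,c^*$ supported in $E_0=\{(i,j):S_{ij}=0\}$. We set $d(P)=\min_{R\in\Omega}D(R,P)$.

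**Definition 2.1 (degeneracy constant).** Let $E_+$ be the union of the supports of the optimal plans, and let $E_d=E_0\setminus E_+$. *Strict complementarity* means $E_d=\emptyset$. The connected components $(I_p,J_p)$, $1\le p\le n_0$, of the bipartite graph $E_+$ are called *blocks*. They have masses $M_p=r^*(I_p)=c^*(J_p)$. Each entry of $E_d$ in $I_p\times J_{p'}$ defines an arc $p\to p'$. Put
$$
\Gamma=\min\Big\{\sum_pM_pz_p^2:\ z_p-z_{p'}\ge1\text{ for every arc }p\to p'\Big\}.\tag{2.4}
$$

**Lemma 2.1.** We have $\Gamma\le M(n_0-1)^2/4$, and $\Gamma=0$ if and only if $E_d=\emptyset$. For fixed $a,b,\lambda_1,\lambda_2$, we have $E_d=\emptyset$ for Lebesgue almost every $C$.

*Proof.* Suppose the arcs contain a directed cycle or a loop. Joining its entries by alternating paths in $E_+$ gives a matrix with zero marginals, supported in $E_0$, that is nonnegative and nonzero on $E_d$. Adding a small multiple of it to an optimal plan with support $E_+$ contradicts the definition of $E_+$.

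So the arcs are acyclic. Let $z_p$ be the length of the longest path starting at $p$, minus $(n_0-1)/2$. This vector is feasible and gives the bound. The vector $z=0$ is feasible exactly when there are no arcs.

Finally, $C_{ij}=-\lambda_1\log(r_i^*/a_i)-\lambda_2\log(c_j^*/b_j)$ on $E_0$. These equations on a spanning forest of $E_+$, together with $r^*(I_p)=c^*(J_p)$, determine $r^*,c^*$ as continuous functions of the costs on the forest. If $E_d\ne\emptyset$, a further entry of $C$ is therefore such a function. This confines $C$ to finitely many null sets. ∎

## 3 The convergence rate of IBPUOT

Section 3.1 rewrites the method, Section 3.2 proves the $1/N^2$ bound, and Section 3.3 computes the limit.

### 3.1 IBPUOT

Step $k$ performs $L_k\ge1$ sweeps. A sweep produces a plan $P$ with $c(P)=bv^{-1/t}$, so keeping $v$ means starting the next step from $v=(b/c(P))^t$. We use this start at $k=0$ as well, with any $P^0>0$. A run initialized with $v=\mathbf 1_m$, as in [1], has this form from $P^1$ on.

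Consider one step from $P>0$. For the analysis put $x=\log u+s\log(r^*/a)$, $y=\log v+t\log(c^*/b)$ and $\tilde P=P\odot e^{-S}$. Then (1.2) becomes
$$
y_0=-t\log\frac{c(P)}{c^*},\qquad x_l=-\alpha_1\log\frac{\tilde Pe^{y_{l-1}}}{r^*},\qquad y_l=-\alpha_2\log\frac{\tilde P^Te^{x_l}}{c^*}.\tag{3.1}
$$
The plans $Q_l=Pe^{x_l\oplus y_{l-1}-S}$ and $P_l=Pe^{x_l\oplus y_l-S}$ satisfy
$$
r(Q_l)=r^*e^{-x_l/s},\qquad c(P_l)=c^*e^{-y_l/t}.\tag{3.2}
$$
Hence each half-sweep maximizes, in one variable, the concave function
$$
\Phi(x,y)=s\langle r^*,1-e^{-x/s}\rangle+t\langle c^*,1-e^{-y/t}\rangle+|P|-|Pe^{x\oplus y-S}|.
$$
Expanding the divergences and using (2.3) gives, for all $R\ge0$ and all $x,y$,
$$
F(R)+D(R,P)=\Phi(x,y)+D(R,Pe^{x\oplus y-S})+sD(r(R),r^*e^{-x/s})+tD(c(R),c^*e^{-y/t}).\tag{3.3}
$$
The map $y_{l-1}\mapsto y_l$ contracts the maximum norm by the factor $\alpha_1\alpha_2$. By (3.3), the limit $P_\infty=Q_\infty$ is the exact proximal point. We allow $L_k=\infty$.

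**Lemma 3.1 (descent).** After $L$ sweeps, put $P^+=P_L$, $Q=Q_L$ and $\varepsilon=sD(P^+,Q)$. For every $R\ge0$,
$$
F(P^+)\le F(R)+D(R,P)-D(R,P^+)-D(P^+,P)+\varepsilon.\tag{3.4}
$$
Any step satisfying (1.3) also satisfies (3.4), with $\varepsilon=\nu_k/\beta$.

*Proof.* Let $\Phi^+=\Phi(x_L,y_L)$. By (3.2) and (3.3),
$$
\Phi^+\le F(R)+D(R,P)-D(R,P^+),\qquad F(P^+)+D(P^+,P)=\Phi^++sD_r(P^+,Q).\tag{3.5}
$$
These give (3.4). The last assertion is [1, Lemma 3.1]. It is the $\nu_k$-subgradient inequality rewritten using (2.1). ∎

### 3.2 Convergence analysis of IBPUOT

Summing (3.4) bounds the error by the initial distance $d(P^0)$ divided by $N$. We gain a second factor $1/N$ by showing that $d(P^k)$ itself decays like $1/k$.

Let $\Delta$ be the least positive entry of $S$, with $\Delta=\infty$ if $S=0$. Let $\delta\in(0,M]$ be the least positive value of $r^*(I)-c^*(J)$ over sets of rows $I$ and columns $J$. Put
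$$
\mathrm{res}(P)=\|r(P)-r^*\|_1+\|c(P)-c^*\|_1+P(E_0^c).
$$

**Lemma 3.2.** If $\mathrm{res}(P)\le\delta/2$, then $d(P)\le3M\,\mathrm{res}(P)/\delta$.

*Proof.* Let $\theta=1-\mathrm{res}(P)/\delta$. Whenever $g=r^*(I)-c^*(J)$ is positive,
$$
P\big((I\times J^c)\cap E_0\big)\ge r(P)(I)-c(P)(J)-P(E_0^c)\ge g-\mathrm{res}(P)\ge\theta g.
$$
Form a network with capacity $\theta r_i^*$ from the source to row $i$, capacity $P_{ij}$ on $(i,j)\in E_0$, and capacity $\theta c_j^*$ from column $j$ to the sink. The inequality shows that every cut has capacity at least $\theta M$. By the max-flow min-cut theorem, some $R\in\Omega$ satisfies $\theta R\le P$. Therefore
$$
D(R,P)\le M\log(1/\theta)+|P|-M\le(2M/\delta+1)\,\mathrm{res}(P).\qquad∎
$$

**Lemma 3.3 (error bound).** If $d(P)\le\bar D$, then $d(P)^2\le KF(P)$, where
$$
K=16\kappa M\Theta^2+2(\kappa+\Delta^{-1})\bar D\,\Theta,\qquad\Theta=(3M+2\bar D)/\delta.
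$$

*Proof.* We have $d(P)\le\Theta\,\mathrm{res}(P)$. This follows from Lemma 3.2 if $\mathrm{res}(P)\le\delta/2$, and from $d(P)\le\bar D$ otherwise. By (2.2) and (2.3),
$$
\mathrm{res}(P)\le(\kappa+\Delta^{-1})F(P)+2\sqrt{\kappa MF(P)}.
$$
So either $d(P)\le2\Theta(\kappa+\Delta^{-1})F(P)$ or $d(P)\le4\Theta\sqrt{\kappa MF(P)}$. Both imply the claim. ∎

**Theorem 3.4.** Let positive matrices $P^k$ satisfy (1.3) with $\sum\nu_k<\infty$. Put $\bar D=d(P^0)+\beta^{-1}\sum\nu_k$, and take $K$ from Lemma 3.3. For $N\ge3$ and $j=\lfloor N/3\rfloor$,
$$
f(P^N)-f^*\le\frac{\beta(4K+\bar D)}{j^2}+\frac2j\sum_{k\ge j}\nu_k+\log N\,\sup_{k\ge j}\nu_k.
$$
In particular, if $\nu_k=O(k^{-2-\epsilon})$ for some $\epsilon>0$, then $f(P^N)-f^*=O(1/N^2)$.

*Proof.* Write $F_k=F(P^k)$, $T_k=\beta^{-1}\sum_{i\ge k}\nu_i$ and $U_k=d(P^k)+T_k$. Taking $R\in\Omega$ in (3.4) gives
$$
U_{k+1}\le U_k-F_{k+1},\qquad U_0=\bar D.\tag{3.6}
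$$
Suppose $U_{2j}>2T_j$. Then $d(P^k)\ge U_k/2$ for $j\le k\le2j$. For $j\le k<2j$, Lemma 3.3 gives $U_k\ge U_{k+1}+U_{k+1}^2/(4K)$, and hence
$$
\frac1{U_{k+1}}-\frac1{U_k}\ge\frac1{4K+U_{k+1}}\ge\frac1{4K+\bar D}.
$$
Summing, we find that in either case $U_{2j}\le(4K+\bar D)/j+2T_j$.

We pass to the last iterate by the averaging argument of Shamir and Zhang [16]. Let $A_i$ be the mean of $F_{i+1},\dots,F_N$, and let $\bar\varepsilon=\sup_{k\ge j}\nu_k/\beta$. By (3.6), $A_{2j}\le U_{2j}/j$. For $2j<i<N$, summing (3.4) over $i\le k<N$ with $R=P^i$ gives $A_i\le F_i+\bar\varepsilon$. Since $(N-i+1)A_{i-1}=F_i+(N-i)A_i$, it follows that $A_i\le A_{i-1}+\bar\varepsilon/(N-i+1)$. Thus $F_N=A_{N-1}\le U_{2j}/j+\bar\varepsilon\log N$. ∎

### 3.3 The exact rate

In this subsection the iterates are generated by sweeps. Let $P^\dagger$ be the unique minimizer of $D(\cdot,P^0)$ on $\Omega$. Write the relative marginal errors as
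$$
\mathbf e^k=\big(r(P^k)/r^*-1,\ c(P^k)/c^*-1\big).
$$

**Lemma 3.5.** If $f(P^k)\to f^*$, then $P^k\to P^\dagger$, the support of $P^\dagger$ is $E_+$, and
$$
\|P^k-P^\dagger\|=O\big(\|\mathbf e^k\|+P^k(E_+^c)\big).
$$

*Proof.* The first part is the classical projection argument [17]. We have $\log(P^k/P^0)=X^k\oplus Y^k-kS$ for some vectors $X^k,Y^k$. So $D(R,P^k)-D(R',P^k)$ is independent of $k$ for $R,R'\in\Omega$. The iterates are bounded, and every cluster point $\bar P$ lies in $\Omega$. Taking $R'=\bar P$ and passing to the limit gives
$$
D(R,\bar P)=D(R,P^0)-D(\bar P,P^0)<\infty\qquad(R\in\Omega).
$$
Hence $\bar P=P^\dagger$, and its support is $E_+$.

On $E_+$, the array $\log(P^k/P^\dagger)=\lim_{k'}\log(P^k/P^{k'})$ lies in the linear space of restrictions $V=(X\oplus Y)|_{E_+}$. On this space, the map sending $V$ to the marginals of $P^\dagger e^V$ has an injective derivative at zero, because
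$$
\langle P^\dagger,V^2\rangle=\langle X,r(P^\dagger\odot V)\rangle+\langle Y,c(P^\dagger\odot V)\rangle.
$$
The marginals of $P^k|_{E_+}$ differ from $(r^*,c^*)$ by $O(\|\mathbf e^k\|+P^k(E_+^c))$, so the estimate follows. ∎

Put $A=\mathrm{Diag}(r^*)^{-1}P^\dagger$ and $A^*=\mathrm{Diag}(c^*)^{-1}(P^\dagger)^T$. These stochastic matrices are adjoint for the inner products weighted by $r^*$ and $c^*$. At marginal error $(\rho,\gamma)$, the linearization of (3.1) is
$$
y_0=-t\gamma,\qquad x_l=-\alpha_1(\rho+Ay_{l-1}),\qquad y_l=-\alpha_2(\gamma+A^*x_l).\tag{3.7}
$$
The linearized error after $L$ sweeps is
$$
\mathcal M(\rho,\gamma)=(\rho+x_L+Ay_L,\ \gamma+A^*x_L+y_L).
$$

Call $\sum_{I_p}r_i^*\rho_i-\sum_{J_p}c_j^*\gamma_j$ the *imbalance* of block $p$, and let $\mathcal V_0$ be the space where all imbalances vanish. Let $\mathcal V_1$ consist of the pairs with $\rho=\zeta_p/s$ on $I_p$ and $\gamma=-\zeta_p/t$ on $J_p$, for $\zeta\in\mathbb R^{n_0}$. Such a pair has imbalances $\kappa M_p\zeta_p$. So $\mathbb R^{n+m}$ is the direct sum of $\mathcal V_0$ and $\mathcal V_1$.

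**Lemma 3.6.** Let $1\le L\le\infty$. On $\mathcal V_1$, the map $\mathcal M$ is the identity, with $x_L=-\zeta_p$ on $I_p$ and $y_L=\zeta_p$ on $J_p$. The space $\mathcal V_0$ is invariant, and $\mathcal M$ has spectral radius less than one on it.

*Proof.* The first statement follows by substitution in (3.7).

For the second, use the singular value decomposition of $A$ in the weighted inner products. We have
$$
\|x\|^2+\|y\|^2-2\langle x,Ay\rangle=\sum_{ij}P^\dagger_{ij}(x_i-y_j)^2.
$$
So the singular values lie in $[0,1]$, and the singular pairs for the value $1$ can be taken to be the normalized block indicators. On $\ker A^*\times\{0\}$ and $\{0\}\times\ker A$, the map $\mathcal M$ multiplies by $1/(1+s)$ and $1/(1+t)$ respectively.

Consider the invariant plane of a singular pair with value $\sigma\in(0,1]$, in the scalar coordinates $\xi=\rho-\sigma\gamma$ and $\gamma$. Put $\varpi=\alpha_1\alpha_2\sigma^2$. Then (3.7) gives $x_l=-g_l\xi+h_l\sigma\gamma$, where
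$$
g_1=\alpha_1,\quad g_{l+1}=\alpha_1+\varpi g_l,\qquad h_1=\alpha_1(t-1),\quad h_{l+1}=-\frac{\alpha_1}{1+t}+\varpi h_l.
$$
By induction, and in the limit $l=\infty$,
$$
\alpha_1\le g_l\le\frac{\alpha_1}{1-\varpi},\qquad-\frac{g_l}{1+t}\le h_l\le\max\{0,t-1\}.
$$
The new coordinates are $\xi+(1-\sigma^2)x_L$ and $(\gamma+\sigma x_L)/(1+t)$. With $g=(1-\sigma^2)g_L$ and $h=\sigma^2h_L$, this planar map has
$$
\det=\frac{1-g+h}{1+t},\qquad\operatorname{tr}=1+\det-\alpha_2g.
$$
The bounds above give $0\le g\le\alpha_1$ and $g-h\le(1-\alpha_2\sigma^2)g_L\le\alpha_1$. Hence $0<\det\le\max\{1,t\}/(1+t)<1$.

If $\sigma<1$, then $g>0$ and $0<\operatorname{tr}<1+\det$, so both eigenvalues lie in the open unit disc. If $\sigma=1$, the plane meets $\mathcal V_0$ in the invariant line $\xi=0$, where the eigenvalue is $\det$. These lines, the planes with $\sigma<1$, and the two kernels span $\mathcal V_0$. ∎

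**Theorem 3.7.** Let $\beta>0$. Suppose that $L_k=L\in\{1,2,\dots,\infty\}$ for all large $k$ and that $f(P^k)\to f^*$. Then (1.4) holds. If $E_d=\emptyset$, then $P^N\to P^\dagger$ and $f(P^N)\to f^*$ geometrically. Otherwise $\Gamma>0$ and $\|P^N-P^\dagger\|\asymp1/N$.

*Proof.* Let $\pi^k$ be the vector of entries of $P^k$ on $E_d$. Put $\omega_k=P^k(E_0^c)$ and $\chi_k=\|P^k-P^\dagger\|^2+\omega_k$. By Lemma 3.5, these all tend to zero.

*Step 1: linearization.* By (3.1) and $\alpha_1,\alpha_2<1$, the inner variables at step $k$ are $O(\|P^k-P^\dagger\|)$, uniformly in $l$. By Taylor expansion they satisfy (3.7), with $(\rho,\gamma)=\mathbf e^k$, up to errors $O(\chi_k)$. Recursion (3.7) is contractive in the maximum norm, so they are within $O(\chi_k)$ of its solution, again uniformly in $l$. Expanding the new marginals gives
$$
\mathbf e^{k+1}=\mathcal M\mathbf e^k+O(\chi_k).
$$
Also $P^{k+1}/P^k\to e^{-S}$. Thus $\omega_k$ decays geometrically, and $|\pi^{k+1}|/|\pi^k|\to1$ if $E_d\ne\emptyset$.

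*Step 2: reduction to $E_d$.* Let $B$ be the incidence matrix whose column for an entry with arc $p\to p'$ has $+1$ in row $p$ and $-1$ in row $p'$. Put
$$
W=\kappa\,\mathrm{Diag}(M_p),\qquad\mathcal G=B^TW^{-1}B.
$$
The imbalance of block $p$ is $r(P^k)(I_p)-c(P^k)(J_p)=(B\pi^k)_p+O(\omega_k)$. So the $\mathcal V_1$-component of $\mathbf e^k$ has parameter
$$
\zeta^k=W^{-1}B\pi^k+O(\omega_k).
$$
Let $\phi_k$ be the size of the $\mathcal V_0$-component, in a norm for which $\mathcal M|_{\mathcal V_0}$ is a strict contraction. Lemma 3.5 gives
$$
\|P^k-P^\dagger\|=O(\phi_k+|\pi^k|+\omega_k).\tag{3.8}
$$
Since $\phi_k\to0$, the term $O(\phi_k^2)$ in $\chi_k$ can be absorbed into the contraction. For some $\theta<1$ and all large $k$,
$$
\phi_{k+1}\le\theta\phi_k+O(|\pi^k|^2+\omega_k).\tag{3.9}
$$
If $E_d=\emptyset$, then (3.8) and (3.9) give geometric convergence of $P^k$, and hence of $f(P^k)$. This proves the theorem in that case.

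Assume now that $E_d\ne\emptyset$. By Step 1, $\omega_k=O(|\pi^k|^3)$. Dividing (3.9) by $|\pi^{k+1}|^2$ shows that $\phi_k=O(|\pi^k|^2)$, and so $\chi_k=O(|\pi^k|^2)$. Lemma 3.6 now gives
$$
\log\pi^{k+1}-\log\pi^k=-B^T\zeta^k+O(|\pi^k|^2)=-\mathcal G\pi^k+O(|\pi^k|^2).\tag{3.10}
$$
Expanding (2.3) to second order gives
$$
F(P^k)=\tfrac12\langle\zeta^k,W\zeta^k\rangle+O(|\pi^k|^3)=\tfrac12\langle\pi^k,\mathcal G\pi^k\rangle+O(|\pi^k|^3).\tag{3.11}
$$

*Step 3: the order.* Let $z$ solve (2.4). For $\pi\ge0$ we have $|\pi|\le\langle z,B\pi\rangle$, so Cauchy–Schwarz yields
$$
|\pi|^2\le\kappa\Gamma\,\langle\pi,\mathcal G\pi\rangle.\tag{3.12}
$$
By (3.10), $|\pi^{k+1}|=|\pi^k|-\langle\pi^k,\mathcal G\pi^k\rangle+O(|\pi^k|^3)$. So the increments of $1/|\pi^k|$ eventually lie between two positive constants. Hence $|\pi^k|\asymp1/k$, and (3.8) gives $\|P^k-P^\dagger\|\asymp1/k$.

*Step 4: the constant.* Let $\Psi(q)=\frac12\langle q,\mathcal Gq\rangle-\langle\mathbf 1,q\rangle$. By (3.12), it attains its minimum $\Psi^*$ over $q\ge0$ at some $q^*$. Quadratic programming duality gives
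$$
-\Psi^*=\min\{\tfrac12\langle z,Wz\rangle:B^Tz\ge\mathbf 1\}=\kappa\Gamma/2.
$$
The sequence $q^k=k\pi^k$ is bounded, and (3.10) reads
$$
\log q^{k+1}-\log q^k=-k^{-1}\nabla\Psi(q^k)+O(k^{-2}).
$$
Thus $q^{k+1}-q^k=-k^{-1}q^k\odot\nabla\Psi(q^k)+O(k^{-2})$. It follows that $\Psi(q^{k+1})\le\Psi(q^k)+O(k^{-2})$, so $\Psi(q^k)$ converges. By convexity,
$$
D(q^*,q^{k+1})-D(q^*,q^k)=\frac{\langle q^*-q^k,\nabla\Psi(q^k)\rangle}k+O(k^{-2})\le-\frac{\Psi(q^k)-\Psi^*}k+O(k^{-2}).
$$
Since $\sum1/k=\infty$, the limit of $\Psi(q^k)$ is $\Psi^*$.

Every cluster point $q$ of $(q^k)$ therefore minimizes $\Psi$. It satisfies $\langle q,\nabla\Psi(q)\rangle=0$, which gives $\frac12\langle q,\mathcal Gq\rangle=-\Psi^*$. By (3.11), $k^2F(P^k)\to\kappa\Gamma/2$. This is (1.4). ∎

**Remark 3.1.** The limit depends on neither $L$ nor $P^0$. Program (2.4) is a weighted maximum-margin problem, analogous to the one that governs gradient descent on exponential losses [18]. The hypothesis $f(P^k)\to f^*$ holds for exact steps by Theorem 3.4. We next establish it for one sweep.

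## 4 A one-sweep version of IBPUOT

Section 4.1 defines a safeguarded method, SIBPUOT. Section 4.2 analyzes one sweep with and without the safeguard.

### 4.1 SIBPUOT

Let $Q(P)=Q_1$ be the plan after the first half-sweep from $P$. Define the energy
$$
H(P)=F(P)+\mu D(P,Q(P)),\qquad\mu=4st.
$$
The second term is modelled on the fixed-point residual of Euclidean Douglas–Rachford splitting, which is known to be monotone [19]. Recall that the error $\varepsilon=sD(P^+,Q)$ of Lemma 3.1 can be computed after each sweep.

**Algorithm 1 (SIBPUOT).** Given $\beta>0$ and $P^0>0$, repeat for $k=0,1,\dots$:

1. Perform one sweep from $P^k$, obtaining $P^+$ and $\varepsilon$.
2. If $H(P^+)+\varepsilon\le\min_{j\le k}H(P^j)$, *accept* this sweep.
3. Otherwise continue sweeping until $\varepsilon\le D(P^+,P^k)$.
4. Set $P^{k+1}=P^+$.

The unknown $f^*$ cancels in line 2. The half-sweep needed for $H(P^+)$ is reused in the next step if the sweep is accepted.

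Line 3 is a relative error test in the spirit of [20], and it terminates. If $P_\infty\ne P^k$, then $\varepsilon\to0$ while $D(P^+,P^k)$ has a positive limit. If $P_\infty=P^k$, then $y_0$ is already the fixed point by (3.2), so $\varepsilon=0$.

### 4.2 Convergence analysis with one sweep

When $\beta\ge\lambda_2$, no test is needed, however large $\lambda_1$ is.

**Theorem 4.1.** Let $\beta\ge\lambda_2$. For any numbers of sweeps $L_k\ge1$, IBPUOT satisfies
$$
\sum_{k\ge1}\big(f(P^k)-f^*\big)\le(\beta+\lambda_1)\,d(P^0).
$$
In particular, Theorem 3.7 applies to every fixed $L$, including $L=1$.

*Proof.* Apply (3.3) at $(x_1,y_0)$ with $R=Q_1$. Since $t\le1$,
$$
\Phi(x_1,y_0)=F(Q_1)+D(Q_1,P)-tD_c(Q_1,P)\ge0.
$$
Half-sweeps do not decrease $\Phi$, so $\Phi(x_L,y_{L-1})\ge0$. Comparing (3.3) at $(x_L,y_{L-1})$ and at $(x_L,y_L)$, both with $R=P^+$, gives $\Phi^+\ge D(P^+,Q)$. Now (3.5) yields
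$$
F(P^+)\le(1+s)\Phi^+\le(1+s)\big(d(P)-d(P^+)\big).
$$
Sum over the steps. ∎

Transposing the problem covers $\beta\ge\lambda_1$. For smaller $\beta$ we use the energy.

**Lemma 4.2 (energy descent).** Let $P^+$ result from one sweep, and put $\eta=y_1-y_0$. If
$$
P^+\le(1+1/\mu)P,\qquad\|\eta\|_\infty\le\min\{1,t\},\tag{4.1}
$$
then $H(P^+)+\varepsilon\le H(P)$.

*Proof.* Write $Q=Q(P)$. We have $P^+_{ij}=Q_{ij}e^{\eta_j}$ and $c(P)=c(P^+)e^{\eta/t}$. Hence (2.1) gives
$$
D(P,Q)=D(P,P^+)+D(P^+,Q)+\langle c(P^+),\eta(e^{\eta/t}-1)\rangle.
$$
By (4.1), $\eta(e^{\eta/t}-1)\ge\eta^2/(2t)\ge\psi(-\eta)/(2t)$. Therefore
$$
D(P,Q)\ge D(P,P^+)+\Big(1+\frac1{2t}\Big)D(P^+,Q).\tag{4.2}
$$

Let $Q'=Q(P^+)$, let $x'$ be its row variable, and put $\zeta=x'-x_1$ and $V=\log(P^+/P)$. The next sweep starts from $y_1$, so
$$
Q'_{ij}=P^+_{ij}e^{V_{ij}+\zeta_i},\qquad r(Q')=r(Q)e^{-\zeta/s}.
$$
Consequently,
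$$
\begin{aligned}
D(P^+,Q')&=\langle P^+,\psi(V)\rangle+\langle r(Q'),1-e^{-\zeta}\rangle-\langle r(P^+),\zeta\rangle\\
&\le\langle P^+,\psi(V)\rangle+\langle r(Q),1-e^{-\zeta}\rangle-\langle r(P^+),\zeta\rangle\\
&\le(1+1/\mu)D(P,P^+)+D_r(P^+,Q).
\end{aligned}
$$
The first inequality uses $e^{-\zeta/s}(1-e^{-\zeta})\le1-e^{-\zeta}$. The second uses (4.1) and maximization over $\zeta$.

Subtracting (4.2) and multiplying by $\mu=4st$ gives
$$
\mu D(P^+,Q')-\mu D(P,Q)\le D(P,P^+)-2\varepsilon.
$$
By (3.4) with $R=P$, we also have $F(P^+)-F(P)\le-D(P,P^+)+\varepsilon$. Add the two inequalities. ∎

Condition (4.1) holds on a sublevel set whose level involves neither $\delta$ nor $\Delta$. Put
$$
w=\min\{1,s,t\}\cdot\min_{i,j}\{r_i^*,c_j^*\},\qquad H_*=\frac w{100(1+t)^2(1+\mu)^2}.
$$

**Lemma 4.3.** If $F(P)\le H_*$, then (4.1) holds and $H(P)\le MF(P)/H_*$.

*Proof.* Let $\theta=\sqrt{F(P)/w}$, so that $\theta\le1/(10(1+t)(1+\mu))$. We have $\|P-\tilde P\|_1\le\langle S,P\rangle\le w\theta^2$. By (2.3) and the scalar case of (2.2), every marginal entry of $P$ and of $\tilde P$ has relative error at most $2\theta+2\theta^2$. The logarithm of its ratio to the optimal value is thus at most $3\theta$ in absolute value. From (3.1),
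$$
\|y_0\|_\infty\le3t\theta,\qquad\|x_1\|_\infty\le3(1+t)\theta,\qquad\|y_1\|_\infty\le3\alpha_2(2+t)\theta\le6t\theta.
$$
Hence $\|\eta\|_\infty\le9t\theta\le\min\{1,t\}$, and
$$
\log(P^+/P)\le9(1+t)\theta\le1/(1+\mu)\le\log(1+1/\mu).
$$
This proves (4.1). Since $\psi'\ge-1$ and $|P|\le2M$,
$$
D(P,Q(P))\le\langle S,P\rangle+\langle P,\psi(x_1\oplus y_0)\rangle\le F(P)+72M(1+t)^2\theta^2.
$$
As $w\le M$, the bound on $H(P)$ follows. ∎

**Theorem 4.4.** For every $\beta>0$ and $P^0>0$, SIBPUOT satisfies
$$
\sum_{k\ge1}\big(f(P^k)-f^*\big)\le\beta\big(d(P^0)+H(P^0)\big).
$$
It accepts the first sweep at every step
$$
k\ge k_0:=\big\lceil M\big(d(P^0)+H(P^0)\big)/H_*^2\big\rceil.
$$
Hence $N$ steps cost $N+O(1)$ sweeps, and all conclusions of Theorem 3.7 hold.

*Proof.* An accepted sweep lowers $\min_{j\le k}H(P^j)\ge0$ by at least its error. So the errors of accepted sweeps sum to at most $H(P^0)$. At the other steps, the error in (3.4) is cancelled by $D(P^{k+1},P^k)$. Summing (3.4) with $R=P^\dagger$ proves the first assertion.

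It follows that $F(P^k)\le H_*^2/M\le H_*$ for some $k\le k_0$. By Lemma 4.3, $H(P^k)\le H_*$ at that index.

At the first index where $H\le H_*$, the energy equals its running minimum. By Lemmas 4.2 and 4.3, the sweep is accepted. The new energy is again the running minimum and is at most $H_*$. By induction all later sweeps are accepted, so Theorem 3.7 applies with $L=1$. ∎

## 5 Examples

### 5.1 Sharpness of the rate

Let $n=m\ge2$ and $a=b=\mathbf 1_n/n$. Let $C_{ij}=0$ for $j\ge i$ and $C_{ij}=1$ otherwise. The only optimal plan is diagonal, and there is an arc $i\to j$ whenever $i<j$. Thus $\Gamma=(n^2-1)/12$, and under the hypotheses of Theorem 3.7,
$$
f(P^N)-f^*\sim\Big(\frac1{\lambda_1}+\frac1{\lambda_2}\Big)\frac{\beta^2(n^2-1)}{24N^2}.
$$
So the exponent in Theorem 3.4 is optimal, even with exact steps.

The dependence on $\Delta$ is also optimal. Fix $N$, and take $a=b=(1,1)$, $P^0=\mathbf 1\mathbf 1^T$, zero diagonal costs and off-diagonal costs $\beta/N$. Then $\Delta=1/N$, while $M$, $\delta$ and $d(P^0)$ do not depend on $N$. By symmetry, $P^N$ is a multiple of $e^{-NC/\beta}$. Distinguishing $|P^N|\ge1$ from $|P^N|<1$ gives
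$$
F(P^N)\ge\min\{1/(4N),\ t(1-\log2)\}.
$$
For large $N$, the right side equals $1/(4\Delta N^2)$.

### 5.2 One sweep without the safeguard

We construct a plan that one step maps to its own cyclic shift. Ma's balanced counterexample, described in [15], also uses a rotation symmetry.

**Proposition 5.1.** For every $t=\lambda_2/\beta\ge9$ there are $a,b$ such that, for $C=0$ and all sufficiently large $s$, IBPUOT with $L=1$ has a periodic orbit of positive nonoptimal plans.

*Proof.* Let $\alpha=\alpha_2\ge0.9$ and $b=\mathbf 1_m$. In this proof, write $x=\log u$ and $y=\log v$. One step is characterized by
$$
Q=Pe^{x\oplus y},\quad r(Q)=ae^{-x/s},\quad y^+=\alpha(y-\log c(Q)),\quad P^+=Pe^{x\oplus y^+}.\tag{5.1}
$$

*A limiting profile.* Let $\iota_j=1$ for $j\in\{0,1\}$ and $\iota_j=0$ otherwise. On $\mathbb Z$, define $\hat y_{j+1}=\alpha(\hat y_j+\iota_j)$ with $\hat y_j=0$ for $j\le0$, and put $g_j=\hat y_{j+1}+2\hat y_{j+2}-\hat y_j$. Then
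$$
g_j=0\ (j\le-2),\quad g_{-1}=2\alpha,\quad g_0=3\alpha+2\alpha^2,\quad g_1=\alpha g_0,\quad g_{j+1}=\alpha g_j\ (j\ge2).
$$
Since $\alpha\ge0.9$, we can fix $\tau$ with $g_{-1}+1<\tau<g_1-1$.

For $j\in\{0,1\}$ we then have $g_j>\tau+1$ and $g_{j-2}<\tau-1$. For every other $j$, either $g_j<\tau$ or $g_{j-2}>\tau$, with a margin uniform in $j$. This is immediate for $j<0$ and $j=2,3$. For $j\ge4$ it follows from $g_j=\alpha^2g_{j-2}$.

*The instance.* Index the columns by $\mathbb Z_m$, and let $\Lambda$ be large. For each $j$, take a heavy row $j$ with $a_j=1$ and a light row $j'$ with $a_{j'}=e^{-\Lambda}$. Set $\Pi_{jj}=\Pi_{j'j}=1$ and $\Pi_{j,j+2}=e^{-\tau\Lambda}$. All other entries of $\Pi$ equal $e^{-\Lambda^2}$.

Given $(\xi,\rho)\in[-3,3]^m\times[-1,1]^{2m}$, let $y$ be the unique periodic solution of
$$
y_{j+1}=\alpha(y_j+\Lambda\iota_j-\xi_j),
$$
and let $\bar y$ be its mean. Put $Y_0=0$ and $Y_{j+1}=Y_j+y_{j+1}-\bar y$. Choose $Z$ so that $Q=\Pi e^{Z\oplus(Y+y)}$ has row sums $ae^\rho$. Put $X_{i+1}=Z_i+\bar y$, shifting within each family of rows, and $x=Z-X$. Consider the continuous map
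$$
(\xi,\rho)\longmapsto\big(\log c(Q)+\Lambda\iota,\ -x/s\big).\tag{5.2}
$$

*The map preserves the box.* Heavy row $j$ sends mass to columns $j$ and $j+2$ in the ratio $1:e^{\Lambda(\tilde g_j-\tau)}$, where $\Lambda\tilde g_j=y_{j+1}+2y_{j+2}-y_j-2\bar y$. Represent the columns by $-m/2<j\le m/2$. The contribution of $\xi$ to $y$ is at most $3t$ in absolute value. So taking first $m$ and then $\Lambda$ large makes $\tilde g$ as close to $g$ as we wish, uniformly in $j$ and on the box. The remaining entries of $\Pi$ contribute mass $e^{-\Lambda^2+O(\Lambda)}$.

Columns $0$ and $1$ therefore receive only $o(e^{-\Lambda})$ from heavy rows, and have mass $e^{-\Lambda+\rho_{j'}}(1+o(1))$. Every other column receives at least a third of some heavy row, and has mass at most $2e+o(1)$. So the first component of (5.2) lies in $[-3,3]^m$. The vector $x$ is bounded on the box independently of $s$, so the second component lies in $[-1,1]^{2m}$ for large $s$.

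*The orbit.* Brouwer's theorem gives a fixed point of (5.2). There, $P=\Pi e^{X\oplus Y}$ satisfies (5.1) with $y_j^+=y_{j+1}$ and $P^+_{ij}=P_{i+1,j+1}$. Shifting the identity $c(P^+)=e^{-y^+/t}$ shows that $y$ is the prescribed start for $P$. The data are shift invariant, so the orbit is periodic. Finally, $c^*$ is constant by symmetry, whereas $c(P)=e^{-y/t}$ is not. Hence no plan in the orbit is optimal. ∎

## 6 Conclusion

Without any acceleration, IBPUOT converges at rate $O(1/N^2)$ on every UOT instance. With a fixed number of sweeps, a convergent run is either linear or has the exact asymptotics (1.4) with $\Gamma>0$. One sweep per step attains this rate for $\beta\ge\lambda_2$, and for every $\beta$ after finitely many safeguarded steps.

Two questions remain open. The threshold for $\lambda_2/\beta$ below which one unsafeguarded sweep always converges lies between $1$ and $9$, and we do not know its value. Our cycle also starts from a specially chosen plan, and we do not know whether the initialization $P^0=\mathbf 1_n\mathbf 1_m^T$ of [1] can fail.

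## References

[1] X. Chen, F. Wang, J. Liu, L. Cui. An inexact Bregman proximal point method and its acceleration version for unbalanced optimal transport. arXiv:2402.16978.

[2] L. Chizat, G. Peyré, B. Schmitzer, F.-X. Vialard. Scaling algorithms for unbalanced optimal transport problems. *Math. Comp.* 87, 2018.

[3] K. Pham, K. Le, N. Ho, T. Pham, H. Bui. On unbalanced optimal transport: an analysis of Sinkhorn algorithm. ICML, 2020.

[4] Y. Xie, X. Wang, R. Wang, H. Zha. A fast proximal point method for computing exact Wasserstein distance. UAI, PMLR, 2020.

[5] L. Yang, K.-C. Toh. Bregman proximal point algorithm revisited: a new inexact version and its inertial variant. *SIAM J. Optim.* 32, 2022.

[6] W. Azizian, F. Iutzeler, J. Malick, P. Mertikopoulos. The rate of convergence of Bregman proximal methods: local geometry vs. regularity vs. sharpness. arXiv:2211.08043.

[7] B. Keith, H. Qin, N. Reyes Rivas. Analysis of Bregman proximal point for the obstacle problem. arXiv:2609.23007.

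[8] D. Hou, T. Tang, K.-C. Toh. A Bregman proximal point method with bound identification for linearly constrained optimal transport. arXiv:2612.15463.

[9] J. Chirinos-Rodríguez, C. Daniele, C. Févotte, E. Soubies. On the linear convergence of Bregman proximal gradient methods with applications to Kullback–Leibler regression. arXiv:2607.05539.

[10] L. Nenna, P. Pegon, L. Tocquec. Convergence rates for regularized unbalanced optimal transport: the discrete case. arXiv:2507.07917.

[11] G. Wang. Sharp $O(1/k)$ convergence rate for the Sinkhorn algorithm via a local analysis. arXiv:2606.28973.

[12] Z. Allen-Zhu, Y. Li, R. Oliveira, A. Wigderson. Much faster algorithms for matrix scaling. FOCS, 2017.

[13] S. Ma, L. Xiao, R. Zhao. Bregman Douglas–Rachford splitting method. Preprint, 2025.

[14] S. J. K. Chin, M. Schiffer. Annealed Sinkhorn with momentum: certified unregularized optimal transport in linear memory. arXiv:2609.33814.

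[15] H. Lemley. When does BDRS converge? Counterexamples and convergence theorems for matrix scaling and optimal transport. arXiv:2612.15340.

[16] O. Shamir, T. Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. ICML, 2013.

[17] I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.* 3, 1975.

[18] D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, N. Srebro. The implicit bias of gradient descent on separable data. *J. Mach. Learn. Res.* 19, 2018.

[19] B. He, X. Yuan. On the convergence rate of Douglas–Rachford operator splitting method. *Math. Program.* 153, 2015.

[20] M. V. Solodov, B. F. Svaiter. An inexact hybrid generalized proximal point algorithm and some new results on the theory of Bregman functions. *Math. Oper. Res.* 25, 2000.
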